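# Quasi-Polynomially Bipolar or Fully Hard: A Dichotomy for Hereditary Classes of Bounded-Arity Support

Claude

*Autonomous unpublished manuscript*

## Abstract

Bipolar Assumption-Based Argumentation (ABA), whose rules have one premise, is as complex as abstract argumentation. General ABA is one level higher in the polynomial hierarchy under admissible and preferred semantics. We determine which support rules cause this jump when the remaining rules are unrestricted.

Our main result covers every class of support rules that has bounded body size and is hereditary, that is, closed under deleting sentences. Facts, intermediate sentences and arbitrary recursion are allowed. If a parameter that we call *width* is bounded, then verification, non-empty existence and acceptance reduce to their bipolar counterparts in quasi-polynomial time. Otherwise they are as hard as in general ABA. Here sceptical acceptance is taken under preferred semantics.

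The upper bounds come from a backtracking algorithm. For bounded body size, it expresses a support system of width $w$ with $m$ multi-premise rules as a union of $2^{O(w\log^2 m)}$ systems without such rules. For every fixed $w\ge1$, this number is optimal up to an absolute constant in the exponent, already for rules with two premises.

## 1 Introduction

Participants in a debate support positions as well as attack them. Bipolar ABA [8] models both relations and captures several readings of support. Karamlou, Čyras and Toni [13] showed that its reasoning problems have the same complexity as those of Dung's abstract argumentation frameworks (AFs) [10]. They also gave backtracking algorithms for enumerating extensions. They left two matters for future study: whether facts or rules with several premises increase the complexity, and how to extend such algorithms beyond the bipolar case.

Rules with several premises are needed whenever two positions jointly commit a speaker to a third. Allowing all such rules raises the complexity by one level of the polynomial hierarchy [7, 9]. Two fragments that avoid the jump were identified in [14], but both also restrict how attacks are derived. These results do not tell us which supports are responsible for the jump.

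In this paper, we classify support rules while leaving the derivation of attacks unrestricted. Call a set of rules *independent* if choosing one premise from each never suffices to derive any of their heads. The *width* of a rule set is the size of its largest independent subset. We prove three results.

1. **A dichotomy.** Consider any hereditary class of support rules with bounded body size. If its width is bounded, the problems in Table 2 have the complexity of bipolar ABA, up to quasi-polynomial time. Otherwise they have the full complexity of general ABA (Theorem 1).
2. **A criterion without heredity.** For any class with polylogarithmic body size, admissibility can be verified in quasi-polynomial time exactly when the width is polylogarithmic. The necessity assumes a circuit lower bound for 3-SAT (Theorem 2).
3. **A tight decomposition.** For bounded body size and width, the closed sets of a support system are those of quasi-polynomially many systems whose rules have at most one premise. Polynomially many do not suffice, even at width one (Theorem 3).

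None of these results restricts the depth or the cycles of support. Our upper bounds are quasi-polynomial, and we do not settle whether bounded width permits polynomial-time verification.

Section 2 fixes notation. Section 3 states the main theorems and derives the complexity results from a decomposition algorithm, which Section 4 presents. Section 5 proves that the decomposition has optimal size. Sections 6 and 7 discuss earlier work and open questions.

## 2 Background

### 2.1 Argumentation

All languages are finite. A *rule* $\varphi\leftarrow B$ has a sentence $\varphi$ as its *head* and a set $B$ of *premises* as its *body*. It is a *fact* if $B=\emptyset$ and *collective* if $|B|\ge2$. A rule set without collective rules is *unary*.

A *theory* of a rule set $\mathcal S$ is a set $T$ of sentences that contains the head of every rule of $\mathcal S$ whose body it contains. The least theory containing $X$ is denoted $Th_{\mathcal S}(X)$. Note that a union of theories of a unary rule set is again a theory.

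An *ABA framework* [6] is a tuple $\mathcal F=(\mathcal L,\mathcal R,\mathcal A,\overline{\phantom a})$. It consists of a language, a set of rules, a non-empty set $\mathcal A\subseteq\mathcal L$ of *assumptions*, and a *contrary* $\overline\alpha\in\mathcal L$ for each $\alpha\in\mathcal A$. For $E,X\subseteq\mathcal A$:

- The *closure* of $X$ is $Cl(X)=Th_{\mathcal R}(X)\cap\mathcal A$, and $X$ is *closed* iff $X=Cl(X)$.
- $X$ *attacks* $E$ iff $\overline\alpha\in Th_{\mathcal R}(X)$ for some $\alpha\in E$.
- $E$ is *conflict-free* iff it does not attack itself.
- $E$ *defends itself* iff it attacks every closed set that attacks it.

A closed, conflict-free set is *admissible* (adm) if it defends itself. It is *set-stable* (set-stb) if it attacks $Cl(\{\alpha\})$ for every assumption $\alpha$ outside it. The $\subseteq$-maximal admissible sets are *preferred* (prf).

A framework is *bipolar* if every body is a single assumption and every head is an assumption or a contrary. AFs correspond to the bipolar frameworks in which no head is an assumption.

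### 2.2 Elements of Complexity

We consider the problems studied in [13], for a semantics $\sigma$.

- **EX** and **NE**: is there a $\sigma$ extension, respectively a non-empty one?
- **VER**: is a given set a $\sigma$ extension?
- **CA** and **SA**: is a given sentence derivable from some, respectively every, $\sigma$ extension?
- **EE**: list all $\sigma$ extensions.

We write $n$ for the input size and $N$ for the number of extensions. For a rule set $\mathcal S$, we write $\|\mathcal S\|$ for its size. *Quasi-polynomial* means $2^{(\log n)^{O(1)}}$, and $\log$ has base 2.

**Table 1.** Existing results ("-c" stands for "complete").

| | VER (adm) | NE, CA (adm, prf) | VER (prf) | SA (prf) |
|---|---|---|---|---|
| AFs and bipolar ABA [13] | in P | NP-c | coNP-c | $\Pi_2^P$-c |
| General ABA [7, 9] | in coNP | in $\Sigma_2^P$ | in $\Pi_2^P$ | in $\Pi_3^P$ |

We concentrate on the problems in this table and on EE. Set-stability can be verified in polynomial time in every framework, so support causes no jump for that semantics. Likewise, EX (adm, prf) and SA (adm) are polynomial whenever $\emptyset$ is closed, since $\emptyset$ is then admissible.

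We will use *padding*. Suppose a problem is defined by quantifiers over polynomial-length strings, followed by a test that takes time $n^{O(\log n)}$. Padding inputs to that length puts the problem in the corresponding class of the polynomial hierarchy. It therefore reduces in time $n^{O(\log n)}$ to any problem complete for that class.

## 3 Complexity Results

We begin by separating the rules that matter for support from the rest.

**Definition 1.** A set $\mathcal S\subseteq\mathcal R$ is a **support part** of $\mathcal F$ if no rule outside $\mathcal S$ has a head that is an assumption or a premise of a rule in $\mathcal S$. For a class $\mathcal C$ of rule sets, $\mathrm{ABA}(\mathcal C)$ consists of the frameworks with a support part in $\mathcal C$.

For a set $W$ of sentences, $\mathcal S[W]$ consists of the rules of $\mathcal S$ that mention only sentences in $W$. The class $\mathcal C$ is **hereditary** if it is closed under renaming and under $\mathcal S\mapsto\mathcal S[W]$.

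Membership of the input in $\mathrm{ABA}(\mathcal C)$ is treated as a promise, so $\mathcal C$ need not be decidable. The choice of assumptions, the contraries and the rules outside the support part are unrestricted.

**Definition 2.** A **selection** on a set $Q$ of collective rules is a map $f$ that assigns to each rule of $Q$ one of its premises. A set $Q\subseteq\mathcal S$ of collective rules is **independent** in $\mathcal S$ if, for every selection $f$ on $Q$, the theory $Th_{\mathcal S}(f(Q))$ contains no head of a rule in $Q$. The **width** of $\mathcal S$ is the largest size of an independent set.

*Examples.* Unary rule sets have width 0, whereas $k$ collective rules on disjoint sentences, with no head in its own body, have width $k$.

For a recursive example, take levels of commitment $c_1,\dots,c_{k+1}$ and pieces of evidence $a_1,\dots,a_k$, with rules
$$c_{i+1}\leftarrow c_i,a_i\quad(1\le i\le k),\qquad c_i\leftarrow c_j\quad(i<j).$$
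Of any two collective rules, the later one has a premise that equals or directly yields the head of the earlier one. So this rule set and all its restrictions have width at most 1, although every collective rule lies on a cycle.

**Definition 3.** A **bipolar cover** of $\mathcal S$ is a family of unary rule sets such that a set of sentences is a theory of $\mathcal S$ iff it is a theory of some member. The least size of such a family is $\mathrm{cov}(\mathcal S)$.

Each member of a cover is a binary support relation together with facts. We can now state our results.

**Table 2.** Complexity over $\mathrm{ABA}(\mathcal C)$ for hereditary $\mathcal C$ with bounded body size. A star means that the problem is hard for the class and reduces to a problem in it in time $n^{O(\log n)}$.

| | VER (adm) | NE, CA (adm, prf) | VER (prf) | SA (prf) |
|---|---|---|---|---|
| Bounded width | time $n^{O(\log n)}$ | NP\* | coNP\* | $\Pi_2^P$\* |
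| Unbounded width | coNP-c | $\Sigma_2^P$-c | $\Pi_2^P$-c | $\Pi_3^P$-c |

**Theorem 1.** *Let $\mathcal C$ be a non-empty hereditary class of rule sets with bounded body size. Then Table 2 holds for $\mathrm{ABA}(\mathcal C)$. Moreover, under admissible and preferred semantics:*

1. *If the width is bounded, EE is solvable with an NP oracle in time $n^{O(\log n)}(N+1)^{O(1)}$.*
2. *If the width is unbounded, EE has no output-polynomial algorithm, even with an NP oracle, unless $\Sigma_2^P=\mathrm P^{\mathrm{NP}}$.*

Call a parameter *polylogarithmic* on $\mathcal C$ if, for some constant $c$, it is at most $(\log(\|\mathcal S\|+4))^c$ for all $\mathcal S\in\mathcal C$.

**Theorem 2.** *Assume there is $\varepsilon>0$ such that, for all large $k$, circuits deciding 3-SAT on $k$ variables have size at least $2^{k^\varepsilon}$. Let $\mathcal C$ be any class of rule sets with polylogarithmic body size. Then VER (adm) over $\mathrm{ABA}(\mathcal C)$ is solvable in quasi-polynomial time iff $\mathcal C$ has polylogarithmic width. The "if" direction does not need the assumption.*

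**Theorem 3.** *Let $\mathcal S$ have width $w$ and $m\ge1$ collective rules, each with at most $r$ premises. Then*
$$\left(\frac r{r-1}\right)^{w}\le\mathrm{cov}(\mathcal S)\le(rm)^{rw\ln(m+1)}.$$
*Moreover, there is an absolute constant $c>0$ with the following property. For every $w\ge1$ and infinitely many $m$, some $\mathcal S$ with $m$ collective rules, each with two premises, has $\mathrm{cov}(\mathcal S)\ge2^{cw\log^2m}$, while every $\mathcal S[W]$ has width at most $w$.*

The rest of this section proves Theorems 1 and 2. Throughout, $r\ge2$ bounds the body size in the support part.

### 3.1 Prerequisite Results

A set $T$ *obeys* a selection $f$ on $K$ if, for every rule $\rho\in K$ with $f(\rho)\in T$, the head of $\rho$ is in $T$. The following proposition is used on both sides of the dichotomy. Its proof, in Section 4, uses no other result of this section.

**Proposition 4.** *Let $K\subseteq\mathcal S$ consist of $m\ge1$ collective rules with at most $r$ premises each. Suppose that every subset of $K$ that is independent in $\mathcal S$ has size at most $w$. Then there are at most $(rm)^{rw\ln(m+1)}$ selections on $K$ such that every theory of $\mathcal S$ obeys one of them. They can be listed in polynomial space and in time $(rm)^{O(rw\log(m+1))}\|\mathcal S\|^{O(1)}$.*

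Take $K$ to be the set of all collective rules. For a selection $f$, let $\mathcal S_f$ be obtained by replacing the body of each $\rho\in K$ with $\{f(\rho)\}$. The theories of $\mathcal S_f$ are exactly the theories of $\mathcal S$ that obey $f$. Hence the listed selections give a bipolar cover, which proves the upper bound in Theorem 3.

We next show that large width produces many incompatible theories.

**Lemma 5.** *Let $Q$ be independent in $\mathcal S$, with $|Q|=w$ and with set of heads $H$. At least $(r/(r-1))^w$ theories of $\mathcal S$ are maximal among those disjoint from $H$. The union of two distinct such theories is not a theory.*

*Proof.* Let $b_1,\dots,b_w$ be the body sizes in $Q$. By independence, the image of each of the $\prod b_i$ selections lies in a maximal theory disjoint from $H$. Such a theory misses a premise of every rule in $Q$, so it contains the images of at most $\prod(b_i-1)$ selections. Thus there are at least $\prod b_i/(b_i-1)\ge(r/(r-1))^w$ of these theories. The second claim follows from maximality. ∎

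For our reductions we need two-way choices whose sides together make up a whole body.

**Definition 4.** A **switch** of size $k$ in $\mathcal S$ is a sequence of rules $\varphi_i\leftarrow B_i^0\cup B_i^1$ of $\mathcal S$, for $1\le i\le k$, each with its body partitioned into two non-empty parts, such that
$$Th_{\mathcal S}(B_1^{\tau_1}\cup\dots\cup B_k^{\tau_k})\cap\{\varphi_1,\dots,\varphi_k\}=\emptyset\qquad\text{for all }\tau\in\{0,1\}^k.$$

Every subsequence of a switch is a switch. A switch also remains one in any restriction $\mathcal S[W]$ that retains its sentences.

**Lemma 6.** *If $\mathcal S$ has width $w$ and $m\ge1$ collective rules, then it has a switch of size at least $w/(2r\ln^2(2^rm))$.*

*Proof.* For each non-empty proper subset $C$ of a body, introduce a fresh sentence $[C]$ and the rules $x\leftarrow[C]$ for $x\in C$. For each collective rule $\varphi\leftarrow B$ and each partition of $B$ into non-empty sets $C,C'$, add the rule
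$$\varphi\leftarrow[C],[C'].$$
Let $K$ be the set of these two-premise rules, and let $\mathcal S'$ be $\mathcal S$ with all the added rules. Then $1\le|K|<2^{r-1}m$. Let $k$ be the largest size of a subset of $K$ that is independent in $\mathcal S'$. Since $[C]$ derives all of $C$, such a subset gives a switch of size $k$ in $\mathcal S$.

Each theory $T$ of $\mathcal S$ extends to the theory $T^*=T\cup\{[C]:C\subseteq T\}$ of $\mathcal S'$. We claim that $T_1\cup T_2$ is a theory of $\mathcal S$ whenever $T_1^*$ and $T_2^*$ obey the same selection $f$ on $K$.

Consider a rule $\varphi\leftarrow B$ of $\mathcal S$ with $B\subseteq T_1\cup T_2$. If $B$ lies in one of the two theories, so does $\varphi$. Otherwise $C=B\cap T_1$ and $C'=B\setminus T_1$ are non-empty, with $[C]\in T_1^*$ and $[C']\in T_2^*$. The selection $f$ picks one of these two sentences from the rule $\varphi\leftarrow[C],[C']$. Hence $\varphi\in T_1\cup T_2$, which proves the claim.

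It follows that no two of the theories from Lemma 5 have extensions that obey the same selection. Proposition 4, applied to $K\subseteq\mathcal S'$ with body size 2, now gives
$$e^{w/r}\le\left(\frac r{r-1}\right)^w\le(2|K|)^{2k\ln(|K|+1)}\le e^{2k\ln^2(2^rm)}.\qquad∎$$

A reduction must also be able to construct its switch. Heredity makes this possible.

**Lemma 7.** *Let $\mathcal C$ be hereditary, with body size at most $r$ and unbounded width. Given $k$, one can compute a member of $\mathcal C$ and a switch of size $k$ in it, in time polynomial in $k$.*

*Proof.* Restrict a member of $\mathcal C$ to the sentences of $w$ independent rules. The result is in $\mathcal C$ and has width at least $w$. It has at most $(r+1)w$ sentences, and hence polynomially many rules in $w$. By Lemma 6, members of $\mathcal C$ have arbitrarily large switches.

Represent the $i$-th entry of a switch by a list of $2r+1$ sentences: first $\varphi_i$, then $B_i^0$, then $B_i^1$, with each part padded to length $r$ by repetition. For indices $i_1<\dots<i_{r+1}$, concatenate their lists. Colour this set of indices by recording

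- which pairs of positions hold the same sentence, and
- which pairs of a position and a set of at most $r$ positions hold the head and body of a rule.

The number of colours depends only on $r$. By Ramsey's theorem, there are arbitrarily large switches in which all $(r+1)$-sets of indices have the same colour. Some single colour $\gamma$ occurs for arbitrarily large sizes, and hence for every size $k\ge r+1$.

Take such a switch of size $k$ and restrict its rule set to its sentences. The restriction belongs to $\mathcal C$ and retains the switch. Every equality between its sentences, and every one of its rules, involves at most $r+1$ indices. So $\gamma$ and $k$ determine the restriction up to renaming, and it can be written down in time $k^{O(r)}$. The algorithm has $\gamma$ built in. For $k\le r$ it uses a subsequence of the switch of size $r+1$. ∎

We now turn a switch into a framework. Let $\mathcal S$ have a switch of size $k\ge1$ with set of heads $H$. Let $V$ be the set of sentences of $\mathcal S$, and put $V_0=Th_{\mathcal S}(\emptyset)$. Note that $H\subseteq V\setminus V_0$.

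Let $\chi(\mathbf x,\mathbf y,\mathbf z)$ be a CNF formula with clauses $C_1,\dots,C_q$, where $\mathbf z=(z_1,\dots,z_k)$. The blocks $\mathbf x$ and $\mathbf y$ may be empty. We call the literals over $\mathbf x\cup\mathbf y$ *outer* literals.

The assumptions of the framework $\mathcal F_\chi$ are the elements of $V\setminus V_0$, the outer literals, and two fresh sentences $g$ and $d$. Each assumption has its own fresh contrary. The rules are those of $\mathcal S$ and the following, where $c_1,\dots,c_q$ are fresh:

1. $\overline\varphi\leftarrow\emptyset$ for $\varphi\in H$, and $\overline\alpha\leftarrow\alpha$ for $\alpha\in V\setminus V_0$;
2. $\overline\ell\leftarrow\neg\ell$ for each outer literal $\ell$, where $\neg\ell$ is its complement;
3. $\overline\ell\leftarrow d$ for each literal $\ell$ over $\mathbf y$, together with $\overline d\leftarrow d$ and $\overline d\leftarrow g$;
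4. $c_j\leftarrow\ell$ for each outer literal $\ell\in C_j$;
5. $c_j\leftarrow B_i^1$ if $z_i\in C_j$, and $c_j\leftarrow B_i^0$ if $\neg z_i\in C_j$;
6. $\overline g\leftarrow c_1,\dots,c_q$.

Then $\mathcal S$ is a support part of $\mathcal F_\chi$. For a set $E$ of assumptions, let $\mathrm{free}(E)$ be the set of outer literals whose complement is not in $E$.

**Lemma 8.** *A set $E$ is admissible in $\mathcal F_\chi$ iff $E\setminus\{g\}$ is a consistent set of outer literals and the following two conditions hold.*

*(a) If $E$ contains a literal over $\mathbf y$, then $g\in E$.*

*(b) If $g\in E$, there is no assignment $\tau$ to $\mathbf z$ such that every clause contains a literal that is true under $\tau$ or belongs to $\mathrm{free}(E)$.*

*Proof.* Rules 1–3 exclude $d$, the elements of $V\setminus V_0$ and complementary pairs from every conflict-free set. So assume that $E\setminus\{g\}$ is a consistent set of outer literals. Then $E$ is closed. Apart possibly from $g$, it attacks exactly the elements of $H$, the complements of its own literals, and $d$ if $g\in E$.

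Suppose (a) fails. Then $\{d\}$ is a closed attacker of $E$ that $E$ does not attack.

Suppose (b) fails, with witness $\tau$. Consider the closed set
$$\mathrm{free}(E)\cup\bigl(Th_{\mathcal S}(B_1^{\tau_1}\cup\dots\cup B_k^{\tau_k})\setminus V_0\bigr).$$
It derives every $c_j$ and so attacks $g$. By the switch property it is disjoint from $H$, so $E$ does not attack it.

Conversely, suppose (a) and (b) hold. An attacker of a literal $\ell\in E$ contains $\neg\ell$, or else it contains $d$ and $\ell$ is over $\mathbf y$. In both cases $E$ attacks it, and it is not $E$ itself.

It remains to consider attacks on $g$ when $g\in E$. Let $X$ be a closed set that is disjoint from $H$ and whose outer literals lie in $\mathrm{free}(E)$. For each $i$, the set $X$ derives all of at most one of $B_i^0$ and $B_i^1$, since otherwise $\varphi_i\in X$. Choose $\tau_i$ to match that part if there is one, and arbitrarily otherwise. If $X$ derived $\overline g$, then $\tau$ would violate (b). So $X$ does not attack $g$.

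This applies to $X=E$ and to every closed set that $E$ does not attack. Hence $E$ is conflict-free and defends itself. ∎

Identify assignments with sets of literals. If $E$ assigns all outer variables, then $\mathrm{free}(E)$ is that assignment. In general, $\mathrm{free}(E)$ contains every total assignment that extends the literals of $E$. Thus Lemma 8 gives the following for each total assignment $a$ to $\mathbf x$:

$$a\cup\{g\}\text{ is contained in an admissible set}\iff\exists\mathbf y\,\forall\mathbf z\ \neg\chi(a,\mathbf y,\mathbf z).\tag{1}$$

Two observations cover the routine halves of Table 2. Membership in the second row follows from Table 1. Hardness in the first row is inherited from AFs, because an AF has the empty support part, which belongs to every non-empty hereditary class.

### 3.2 Verification

A bipolar cover lets us replace all closed attackers of a set by one candidate per member of the cover.

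**Proposition 9.** *Suppose $\mathcal F$ has a support part of width at most $w$ with at most $m$ collective rules, where $m\ge1$, each with at most $r$ premises. Then VER (adm) is solvable in polynomial space and in time $(rm)^{O(rw\log(m+1))}n^{O(1)}$.*

*Proof.* Start with the rules whose head is an assumption, and repeatedly add all rules whose head is a premise of a rule already taken. This computes the least support part $\mathcal S$. Every rule of $\mathcal F$ whose head occurs in $\mathcal S$ belongs to $\mathcal S$. So a set that is independent in $\mathcal S$ is independent in every support part, and $\mathcal S$ satisfies the stated bounds.

For $X\subseteq\mathcal A$, adding the heads of all rules outside $\mathcal S$ to $Th_{\mathcal S}(X)$ gives a theory of $\mathcal R$ and adds no assumption. Therefore $Cl(X)=Th_{\mathcal S}(X)\cap\mathcal A$. It follows that the closed sets are exactly the sets $T\cap\mathcal A$ with $T$ a theory of $\mathcal S$.

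Given $E$, check that it is closed and conflict-free, and compute the set $D$ of assumptions that it attacks. Run through the bipolar cover from Proposition 4, or through $\{\mathcal S\}$ if $\mathcal S$ is unary. For each member $\mathcal U$, proceed as follows.

1. Delete $D$ from $\mathcal L$.
2. Repeatedly delete the premise of any rule of $\mathcal U$ whose head has been deleted.
3. If the head of a fact has been deleted, skip $\mathcal U$, since none of its theories is disjoint from $D$.
4. Otherwise the remaining set $T_{\mathcal U}$ is the greatest theory of $\mathcal U$ disjoint from $D$. Reject if $T_{\mathcal U}\cap\mathcal A$ attacks $E$.

Accept if no member causes rejection.

Each set $T_{\mathcal U}\cap\mathcal A$ is closed and is not attacked by $E$, so every rejection is correct. Conversely, let $X$ be a closed attacker of $E$ that $E$ does not attack. Then $Th_{\mathcal S}(X)$ is disjoint from $D$ and is a theory of some member $\mathcal U$. Hence $X\subseteq T_{\mathcal U}\cap\mathcal A$. This larger set also attacks $E$, so the algorithm rejects. ∎

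For constant $r$ and $w$, the running time is $n^{O(\log n)}$. A set is preferred iff it is admissible and no proper superset is. By padding, VER (prf) then reduces in time $n^{O(\log n)}$ to its coNP-complete counterpart for bipolar ABA.

**Proposition 10.** *Let $\mathcal C$ be hereditary, with bounded body size and unbounded width. Over $\mathrm{ABA}(\mathcal C)$, VER (adm) is coNP-hard and VER (prf) is $\Pi_2^P$-hard.*

*Proof.* By Lemma 7, we can construct $\mathcal F_\chi\in\mathrm{ABA}(\mathcal C)$ from $\chi$ in polynomial time. If $\mathbf x$ and $\mathbf y$ are empty, Lemma 8 shows that $\{g\}$ is admissible iff $\chi$ is unsatisfiable.

If only $\mathbf x$ is empty, then $\emptyset$ is admissible and every other admissible set contains $g$. By (1), $\emptyset$ is preferred iff $\forall\mathbf y\,\exists\mathbf z\,\chi$ is true. ∎

The same construction handles classes that are not hereditary.

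*Proof of Theorem 2.* The "if" direction follows from Proposition 9.

Suppose the width is not polylogarithmic, and write $\lambda=\log(\|\mathcal S\|+4)\ge2$. For every $c$, some $\mathcal S\in\mathcal C$ has width greater than $\lambda^c$. Since the body size is polylogarithmic, the denominator in Lemma 6 is at most $\lambda^b$ for a constant $b$ that does not depend on $c$. So $\mathcal S$ has a switch of size $k\ge\lambda^{c-b}$. As $c\to\infty$, we have $k\to\infty$ and $\lambda=k^{o(1)}$.

For a 3-CNF formula $\chi(\mathbf z)$ on $k$ variables without repeated clauses, $\mathcal F_\chi$ has size polynomial in $\|\mathcal S\|+k$. A quasi-polynomial algorithm therefore decides in time $2^{k^{o(1)}}$ whether $\{g\}$ is admissible, and hence whether $\chi$ is unsatisfiable. Building $\mathcal S$ and its switch into a circuit gives circuits of size $2^{k^{o(1)}}$ for 3-SAT for infinitely many $k$. This contradicts the assumption. ∎

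### 3.3 Existence and Acceptance

**Proposition 11.** *Let $\mathcal C$ have bounded body size and bounded width. Then NE and CA (adm, prf) and SA (prf) over $\mathrm{ABA}(\mathcal C)$ reduce in time $n^{O(\log n)}$ to the same problems for bipolar ABA.*

*Proof.* Every admissible set lies in a preferred one, and derivability is monotone. So NE and CA do not depend on which of the two semantics is used. They ask for an admissible set that is non-empty or derives the query.

SA (prf) asks whether every admissible set either derives the query or has an admissible proper superset.

These statements have the forms $\exists$ and $\forall\exists$. By Proposition 9, the test after the quantifiers takes time $n^{O(\log n)}$. Padding and Table 1 give the reductions. ∎

**Proposition 12.** *Let $\mathcal C$ be hereditary, with bounded body size and unbounded width. Over $\mathrm{ABA}(\mathcal C)$, NE and CA (adm, prf) are $\Sigma_2^P$-hard, and SA (prf) is $\Pi_3^P$-hard.*

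*Proof.* We again use $\mathcal F_\chi$. Note that $g$ is derivable from $E$ iff $g\in E$.

If $\mathbf x$ is empty, every non-empty admissible set contains $g$. By (1), such a set exists iff $\exists\mathbf y\,\forall\mathbf z\,\neg\chi$. This proves the first claim.

For the second claim, we show that $g$ belongs to every preferred extension iff
$$\forall\mathbf x\,\exists\mathbf y\,\forall\mathbf z\ \neg\chi.$$

Suppose the formula is true. By Lemma 8, an admissible set without $g$ is a consistent set of literals over $\mathbf x$. Extend it to a total assignment $a$. By (1), it lies in an admissible set containing $g$, so it is not preferred.

Suppose the formula fails at the assignment $a$ to $\mathbf x$. By Lemma 8, $a$ is admissible and any admissible proper superset contains $g$. By (1), there is no such superset. So $a$ is a preferred extension without $g$. ∎

### 3.4 Extension Enumeration

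**Proposition 13.** *Claims 1 and 2 of Theorem 1 hold.*

*Proof.* Suppose the width is bounded. After padding, an NP oracle can decide whether some admissible set satisfies a given polynomial-time condition. Fixing assumptions one at a time then finds such a set.

To list the admissible sets, branch on the assumptions in order, and enter a branch only if it contains an admissible set. To list the preferred sets, find an admissible set that is not contained in any extension listed so far. Replace it by admissible proper supersets for as long as possible, output the result, and repeat. Both procedures meet the stated time bound.

Now suppose the width is unbounded, and take $\mathcal F_\chi$ with $\mathbf x$ empty. Under either semantics, $\emptyset$ is the only extension iff $\exists\mathbf y\,\forall\mathbf z\,\neg\chi$ is false. Run a supposed output-polynomial algorithm for the time it is allowed when there is one extension. Check whether it halts with $\emptyset$ as its only output. This decides a $\Sigma_2^P$-complete problem in $\mathrm P^{\mathrm{NP}}$. ∎

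Propositions 9–13 establish Theorem 1.

## 4 Algorithms

We now prove Proposition 4 by backtracking over the rules $\rho_1,\dots,\rho_m$ of $K$. At each rule, the algorithm proposes one premise. A *left-transition* accepts the proposal, and a *right-transition* selects another premise. We choose the proposals so that every branch has few right-transitions.

The algorithm maintains two sets of sentences, $\mathrm{In}$ and $\mathrm{Out}$. The theories sought on a branch contain $\mathrm{In}$ and are disjoint from $\mathrm{Out}$.

**Definition 5.** A set $Q\subseteq K$ is **independent relative to** $(\mathrm{In},\mathrm{Out})$ if, for every selection $f$ on $Q$, the theory $Th_{\mathcal S}(\mathrm{In}\cup f(Q))$ contains no element of $\mathrm{Out}$ and no head of a rule in $Q$. We write $I_i(\mathrm{In},\mathrm{Out})$ for the number of such sets $Q\subseteq\{\rho_i,\dots,\rho_m\}$.

Each such set is independent in $\mathcal S$, so
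$$I_i(\mathrm{In},\mathrm{Out})\le(m+1)^w.$$
If $Th_{\mathcal S}(\mathrm{In})\cap\mathrm{Out}=\emptyset$, then $Q=\emptyset$ is counted, so $I_i(\mathrm{In},\mathrm{Out})\ge1$. This also holds for $i=m+1$.

**Algorithm 1.** $\mathrm{Cover}(i,\mathrm{In},\mathrm{Out},f)$, first called as $\mathrm{Cover}(1,\emptyset,\emptyset,\emptyset)$.

1. If $Th_{\mathcal S}(\mathrm{In})\cap\mathrm{Out}\neq\emptyset$, return.
2. If $i=m+1$, output $f$ and return.
3. Let $\rho_i$ be $\varphi\leftarrow B$. Choose $x\in B$ minimising $I_{i+1}(\mathrm{In}\cup\{x\},\mathrm{Out}\cup\{\varphi\})$.
4. *Left-transition:* call $\mathrm{Cover}(i+1,\mathrm{In},\mathrm{Out},f\cup\{\rho_i\mapsto x\})$.
5. *Right-transitions:* for each $y\in B\setminus\{x\}$, call $\mathrm{Cover}(i+1,\mathrm{In}\cup\{x\},\mathrm{Out}\cup\{\varphi\},f\cup\{\rho_i\mapsto y\})$.

**Lemma 14.** *Every theory $T$ of $\mathcal S$ obeys a selection output by Algorithm 1.*

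*Proof.* We follow a branch on which $\mathrm{In}\subseteq T$, $\mathrm{Out}\cap T=\emptyset$, and $T$ obeys the partial selection $f$. These conditions hold initially, and they prevent a return at line 1.

At rule $\varphi\leftarrow B$, take the left-transition if $x\notin T$ or $\varphi\in T$. Otherwise $x\in T$ and $\varphi\notin T$. Since $T$ is a theory, some $y\in B$ is then outside $T$, and we take the right-transition for $y$. In both cases the conditions are preserved, so the branch ends with an output that $T$ obeys. ∎

A left-transition cannot increase the count $I_i$. The next lemma shows that a right-transition reduces it by a constant factor.

**Lemma 15.** *The premise $x$ chosen at line 3 satisfies*
$$I_{i+1}(\mathrm{In}\cup\{x\},\mathrm{Out}\cup\{\varphi\})\le\left(1-\frac1r\right)I_i(\mathrm{In},\mathrm{Out}).$$

*Proof.* Let $\mathcal Q$ be the family counted by $I_{i+1}(\mathrm{In},\mathrm{Out})$. For $u\in B$, let $\mathcal Q_u\subseteq\mathcal Q$ be the family counted by $I_{i+1}(\mathrm{In}\cup\{u\},\mathrm{Out}\cup\{\varphi\})$. Put $\mathcal Q^*=\bigcap_{u\in B}\mathcal Q_u$.

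If $Q\in\mathcal Q^*$, then $Q\cup\{\rho_i\}$ is independent relative to $(\mathrm{In},\mathrm{Out})$. Indeed, a selection on it consists of a selection on $Q$ and some $u\in B$, and the required condition is exactly the one given by $Q\in\mathcal Q_u$. These enlarged sets are distinct and do not belong to $\mathcal Q$. Hence
$$I_i(\mathrm{In},\mathrm{Out})\ge|\mathcal Q|+|\mathcal Q^*|.$$

Let $b=|B|$, so that $2\le b\le r$. A member of $\mathcal Q\setminus\mathcal Q^*$ lies in at most $b-1$ of the families $\mathcal Q_u$. Therefore
$$\sum_{u\in B}|\mathcal Q_u|\le(b-1)|\mathcal Q|+|\mathcal Q^*|\le(b-1)\,I_i(\mathrm{In},\mathrm{Out}).$$
The smallest of the $b$ terms is at most $(1-1/b)\,I_i(\mathrm{In},\mathrm{Out})$. ∎

*Proof of Proposition 4.* Lemma 14 shows that the output selections suffice. Consider a call that passes line 1 and is reached by $j$ right-transitions. By Lemma 15,
$$1\le(1-1/r)^j(m+1)^w\le e^{-j/r}(m+1)^w.$$
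So $j\le h$, where $h=\lfloor rw\ln(m+1)\rfloor$.

A call at a given depth is determined by the positions of its right-transitions and the premises selected there. At each depth, the number of calls that pass line 1 is therefore at most
$$\sum_{j=0}^h\binom mj(r-1)^j\le(1+(r-1)m)^h\le(rm)^h.$$
This bounds the number of outputs. It also bounds the total number of calls by $1+rm(rm)^h$.

It remains to compute the counts at line 3. Relative independence is preserved under taking subsets. So the sets being counted can be listed by depth-first search, adding rules in increasing order of index. The search tests at most $(m+1)^{w+1}$ sets, each of size at most $w+1$. Each test computes at most $r^{w+1}$ least theories. This gives the stated time bound, and both searches use polynomial space. The algorithm does not need to know $w$. ∎

## 5 Optimality of the Covers

We evaluate Algorithm 1 against the smallest possible cover, and thereby finish the proof of Theorem 3.

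The first lower bound follows from Lemma 5. The theories of a unary rule set are closed under union, so no member of a cover has two of the theories given by that lemma. Hence $\mathrm{cov}(\mathcal S)\ge(r/(r-1))^w$.

For the second lower bound, we use two results about graphs. A *biclique* $(X,Y)$ consists of disjoint non-empty vertex sets and all edges between them.

- Pabbaraju [17, Theorem 3] proved that, for infinitely many $s$, there is a graph with $2^{\Theta(s^2)}$ vertices and chromatic number $2^{\Omega(s^2)}$ whose edges can be partitioned into $2^{O(s)}$ bicliques.
- By Lovász [15], the chromatic number of a graph with $\nu$ vertices is at most $1+\ln\nu$ times its fractional chromatic number.

Let $G$ be one of Pabbaraju's graphs. Its fractional chromatic number is then $2^{\Omega(s^2)}$. By linear programming duality, there is a probability distribution $\mu$ on its vertices under which every edge-free set has probability at most $2^{-\Omega(s^2)}$.

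Let $(X_1,Y_1),\dots,(X_t,Y_t)$ be the bicliques, and put $V_i=X_i\cup Y_i$. Define $\mathcal S_G$ on sentences $x_i,y_i,z_i$, for $1\le i\le t$, by the rules

- $z_i\leftarrow x_i,y_i$ for every $i$;
- $z_j\leftarrow x_i$ whenever $X_i\cap V_j=\emptyset$;
- $z_j\leftarrow y_i$ whenever $Y_i\cap V_j=\emptyset$.

**Lemma 16.** *Every restriction of $\mathcal S_G$ has width at most 1.*

*Proof.* For $i\ne j$, consider the array
$$\begin{pmatrix}X_i\cap X_j&X_i\cap Y_j\\Y_i\cap X_j&Y_i\cap Y_j\end{pmatrix}.$$
If both entries on either diagonal were non-empty, the two bicliques would share an edge. So each diagonal has an empty entry, and these two entries form a row or a column.

Thus one side of one biclique is disjoint from the other biclique. The corresponding unary rule derives the head of one collective rule from a premise of the other. Every restriction that retains both collective rules retains this unary rule, so the two are not independent in it. ∎

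For a vertex $v$, put
$$T_v=\{x_i:v\in X_i\}\cup\{y_i:v\in Y_i\}\cup\{z_i:v\notin V_i\}.$$

**Lemma 17.** *Each $T_v$ is a theory of $\mathcal S_G$. If $u$ and $v$ are adjacent, then $T_u\cup T_v$ is not a theory.*

*Proof.* Since $X_i\cap Y_i=\emptyset$, the set $T_v$ contains the body of no collective rule. If $x_i\in T_v$ and $X_i\cap V_j=\emptyset$, then $v\notin V_j$ and so $z_j\in T_v$. The rules with premise $y_i$ are treated in the same way.

If the edge $uv$ lies in the $i$-th biclique, then $T_u\cup T_v$ contains $x_i$ and $y_i$ but not $z_i$. ∎

*Proof of the last claim of Theorem 3.* Let $\mathcal S$ consist of $w$ disjoint copies of $\mathcal S_G$. It has $m=wt$ collective rules. By Lemma 16, an independent set in any restriction of $\mathcal S$ contains at most one rule from each copy. So every restriction has width at most $w$.

Each tuple $(v_1,\dots,v_w)$ of vertices gives a theory of $\mathcal S$, by taking $T_{v_j}$ in the $j$-th copy. Fix a member of a bipolar cover, and consider the tuples whose theories belong to it. By Lemma 17 and closure under union, their projection onto each coordinate is edge-free. So these tuples have probability at most $2^{-\Omega(ws^2)}$ under $\mu^w$. Since every tuple is covered,
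$$\mathrm{cov}(\mathcal S)\ge2^{\Omega(ws^2)}.$$

A union of $t$ bicliques is $2^t$-colourable, so $t\to\infty$ with $s$. Once $t\ge w$, we have $\log m\le2\log t=O(s)$. Hence $\mathrm{cov}(\mathcal S)\ge2^{\Omega(w\log^2m)}$, with a constant that does not depend on $w$. ∎

## 6 Related Work

Dimopoulos, Nebel and Toni [9] analysed ABA in terms of the complexity of its underlying logic. Čyras, Heinrich and Toni [7] gave further tight bounds for flat and general frameworks. Karamlou et al. [13] settled the bipolar case, and their closing questions prompted this paper. We borrow their terms for transitions, although Algorithm 1 branches on rules rather than assumptions.

The closest work in argumentation is that of Lehtonen et al. [14]. Building on the instantiation of Ulbricht et al. [18], they show that general frameworks have no polynomial-size instantiation with tractable verification, unless the polynomial hierarchy collapses. They give polynomial instantiations for *additive* frameworks, in which all rules have at most one premise, and for *atomic* frameworks, in which all premises are assumptions.

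Additive frameworks have width 0, where Proposition 9 is polynomial even with arbitrary attack rules. Atomic frameworks can have unbounded width. They avoid our hardness results by restricting attack rules as well, so they are incomparable with the classes studied here. Berthold, Rapberger and Ulbricht [5] study explicitly listed collective attacks and supports. The outer two quantifiers of our reduction follow the pattern of Dunne and Bench-Capon's reduction for AFs [11], and the switch supplies the third.

Width generalises a graph parameter. For the rules $\varphi\leftarrow a,b$, with $ab$ ranging over the edges of a graph, the independent rule sets are the induced matchings. Excluding large induced matchings leaves polynomially many maximal edge-free sets [3, 12], and Alekseev [1] bounded the number of these sets by the number of induced matchings. Yolov [19] extended the polynomial bound to hypergraphs of bounded rank. These bounds are sharper than ours in their settings, which do not involve chains of derivations. Nourine and Vilmin [16] study the related problem of listing maximal consistent closed sets and prove it hard in restricted closure systems.

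Two ideas come from learning theory. The counting in Section 4 adapts the quasi-polynomial Sauer–Shelah–Perles lemma for partial concept classes of Alon, Hanneke, Holzman and Moran [2]. Independent rule sets take the place of shattered sets, and the count is computed from the rules, for choices among $r$ premises. Section 5 follows their use of counterexamples to the Alon–Saks–Seymour conjecture, for which near-optimal bounds appear in [4] and optimal ones in [17]. Lemma 16 supplies the additional step needed here: the restrictions between bicliques can be enforced by unary rules alone.

## 7 Conclusions and Future Work

We classified the hereditary classes of support rules with bounded body size, allowing facts, intermediate sentences and recursion, and leaving attack rules unrestricted. For the problems in Table 2, bounded width gives the complexity of bipolar ABA up to quasi-polynomial time, and unbounded width gives that of general ABA. The same parameter governs how many binary support relations are needed to describe the closed sets. For fixed body size and width, our algorithm attains the optimal worst-case number up to a constant in the exponent.

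The lower bound of Section 5 concerns covers and does not rule out faster verification by other means. It remains open whether admissibility can be verified in polynomial time for every hereditary class with bounded body size and width. Other natural next steps are to remove the bound on body size and to classify joint restrictions on support and attack rules.
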